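# Stationary Distributions of the Alternating Gibbs Sampler over Rectified Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Restricted Boltzmann Machine with Gaussian visible units and noisy rectified linear hidden units is specified by a sampler rather than by an energy function. We determine what this sampler can converge to. When the weight matrix has spectral norm at most 0.9999, the sampler mixes in logarithmic time. At a fixed norm that is still less than one, the stationary sign patterns of polynomial-size machines are, up to small total variation error, exactly the distributions that can be sampled in polynomial space.

## 1. Introduction

A Restricted Boltzmann Machine (RBM) is normally defined by an energy function $E(v,h)$ on a visible and a hidden layer. The energy gives a distribution proportional to $e^{-E}$, and that distribution gives a conditional law for each layer. The alternating Gibbs sampler redraws the layers in turn from these laws.

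For one well-known variant the order is reversed. Nair and Hinton (2010) introduced the noisy rectified linear unit (NReLU) as a quick approximation to a stack of binary units, and they specified it by a sampling rule. The resulting conditionals need not come from any joint distribution, so the model is whatever the sampler converges to.

Tosh (2016) proved that this sampler converges quickly when the weights have small Frobenius norm. We ask what the limit is. Is it a slightly distorted RBM, or can it be something that no Boltzmann machine represents?

### 1.1. Gaussian-NReLU RBMs

Let $\sigma(z)=1/(1+e^{-z})$ and $s(z)=\sqrt{\sigma(z)}$. An NReLU with input $z$ outputs

$$R(z,\xi)=\max\big(0,\;z+s(z)\xi\big),\qquad \xi\sim\mathcal N(0,1),$$

and we write $\mathcal R(z)$ for the law of this output. A *Gaussian-NReLU RBM* has weights $W\in\mathbb R^{n\times m}$ and biases $a\in\mathbb R^n$, $b\in\mathbb R^m$. Its sampler moves from $v$ to $v'$ as follows.

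1. Draw $h_j\sim\mathcal R\big((b+W^Tv)_j\big)$ independently for $j=1,\dots,m$.
2. Draw $v'\sim\mathcal N(a+Wh,\,I)$.

The same weights are used in both directions, and all visible variances equal one.

Suppose that the spectral norm $\|W\|$ is less than one. There are three reasons to expect a tame stationary distribution.

- The conditional mean of $v'$ is a strict contraction of $v$.
- With the noise level $s(z)$ replaced by 1, the chain mixes in logarithmic time.
- With $\mathcal R(z)$ replaced by $\mathcal N(z,1)$ conditioned to be nonnegative, one gets a genuine RBM (Su et al., 2017), and its density is log-concave.

We show that this expectation is correct up to norm 0.9999 and fails completely before norm 1.

### 1.2. High-level Overview

In Section 3 we prove logarithmic mixing for $\|W\|\le0.9999$. The previous condition, due to Tosh, required the Frobenius norm to be below $(4/5)^{1/4}\approx0.946$.

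In Section 4 we find a constant $\lambda_\star<1$ such that samplers with $\|W\|\le\lambda_\star$ can follow any affine vector field in a cube, including unstable and rotating ones. In particular, they can mix exponentially slowly.

In Section 5 we prove the main result. Every distribution that can be sampled in polynomial space is approximately the stationary law of some visible signs of a polynomial-size machine with $\|W\|\le\lambda_\star$. The converse also holds.

In Section 6 we deduce that estimating one stationary sign is PSPACE-complete. We also show that, barring a collapse of complexity classes, no small energy-based model of any architecture approximates these distributions.

### 1.3. Related Work

Mixing for binary RBMs has been studied further by Kwon et al. (2024) and Feng et al. (2026). Spectral criteria for Ising models were given by Eldan et al. (2022) and Guo et al. (2026), and Long and Servedio (2010) proved hardness of sampling under assumptions about NP. These works concern models with an energy function, which can be approximately sampled with an NP oracle. For the NReLU sampler we know of no mixing bound after that of Tosh (2016), and of no earlier lower bound.

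Gibbs sampling with incompatible conditionals appears in Heckerman et al. (2000). Ravanbakhsh et al. (2016) discuss the heuristic status of the NReLU and propose units whose variance equals the derivative of their mean. We exploit the mismatch between these two quantities. The underlying physical idea is old: state-dependent noise can drive currents (Büttiker, 1987; Landauer, 1988) and cause phase transitions (Van den Broeck et al., 1994).

The closest complexity result is due to Braverman et al. (2015), who determined the space needed to compute invariant measures of general maps under Gaussian noise. Our upper bound is of the same kind as theirs. Their lower bound puts the computation in the map, as does the hardness result of Papadimitriou and Vishnoi (2016) for limit cycles. Orponen (1996) simulated polynomial space with symmetric Hopfield networks, using exponentially large weights and a prescribed initial state. In our setting the mean map is a contraction, the weights have norm below one, and there is no initial state to prescribe.

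## 2. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $z_+=\max(0,z)$, and $\mu\psi=\int\psi\,d\mu$. We set $\operatorname{sign}(0)=1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1. Couplings and Change of Measure

The Wasserstein distance $d_1(\mu,\nu)$ is the least value of $\mathbb E|X-Y|$ over couplings of $\mu$ and $\nu$. It bounds $|\mu\psi-\nu\psi|$ for 1-Lipschitz $\psi$. On the line it equals the $L^1$ distance between the distribution functions.

We use three standard facts (see Boucheron et al., 2013).

- **(F1)** The laws $\mathcal N(x,I)$ and $\mathcal N(x',I)$ have relative entropy $|x-x'|^2/2$ and total variation distance at most $|x-x'|/2$.
- **(F2)** If $Z$ is a $\Lambda$-Lipschitz function of independent standard normals, then $\Pr(Z>\mathbb EZ+t)\le e^{-t^2/2\Lambda^2}$ for $t\ge0$.
- **(F3)** If $\tilde P(\mathcal E)\ge1/2$, then $P(\mathcal E)\ge\frac14\exp(-2\,\mathrm{KL}(\tilde P\,\|\,P))$.

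### 2.2. Rectified Units

Let $\phi(z)$ and $V(z)$ be the mean and variance of $\mathcal R(z)$. The next two lemmas are proved in the appendix.

**Lemma 1.**

*(a) $\mathbb E\,(R(z,\xi)-R(z',\xi))^2\le1.0003\,(z-z')^2$ for all $z,z'$.*

*(b) Let $\psi:\mathbb R^4\to\mathbb R$ be 1-Lipschitz, and let $h_i\sim\mathcal R(\zeta_i)$ be independent. Then $\zeta\mapsto\mathbb E\psi(h)$ is smooth, and its partial derivatives of orders 1, 2 and 3 are bounded by $C$.*

*(c) We have $0\le\phi'\le1$. The function $V$ is Lipschitz and at most 1, and $|V(z)-\sigma(z)|\le2e^{-z^2/4}$ for $z\ge0$.*

Let $v^{(t)}$ be the visible state at time $t$. For $\|W\|<1$ define

$$\Theta=\frac{|a|+|b|+\sqrt n+\sqrt m}{1-\|W\|^2}.$$

**Lemma 2.** *If $\|W\|<1$, the visible chain has a unique stationary distribution $\pi$. Moreover $\mathbb E_\pi|v|\le\Theta$ and $\mathbb E|v^{(t)}|\le|v^{(0)}|+\Theta$. Started at the origin, the chain is within $\epsilon$ of $\pi$ in total variation after $\exp(C\Theta^2/\epsilon^2)$ steps.*

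## 3. The Contractive Case

Our upper bound is a one-shot coupling in the sense of Roberts and Rosenthal (2002).

**Theorem 3.** *If $\|W\|\le0.9999$, then for every initial state and every $t\ge1$,*

$$\|\mathrm{Law}(v^{(t)})-\pi\|_{TV}\le0.99995^{\,t}\,\big(|v^{(0)}|+\Theta\big).$$

*Proof.* Run a stationary copy $\hat v^{(t)}$ using the same Gaussian variables. By Lemma 1(a), each step multiplies the expected distance between the copies by at most $\sqrt{1.0003}\,\|W\|^2\le0.99995$. Given the hidden layers at time $t$, the two visible layers are Gaussian with identity covariance, and their means differ by $v^{(t)}-\hat v^{(t)}$. Apply (F1) and Lemma 2. □

The unit $\max(0,z+\xi)$ satisfies Lemma 1(a) with constant 1. For that unit, the same proof gives logarithmic mixing at every fixed norm below one. For the NReLU, the next section shows that the small loss is real.

## 4. Beyond Contraction

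### 4.1. A Five-Unit Cell

Fix $0<w\le1/12$. A *cell* is an RBM with one visible unit $u$ and four hidden units. Given a *drive* $z=(z_1,z_2)$, it updates by

$$h_i^\pm\sim\mathcal R(z_i\pm wu),\qquad u'=w\,(h_1^+-h_1^-+h_2^+-h_2^-)+\eta,\qquad\eta\sim\mathcal N(0,1).$$

Let $P_z$ be the transition kernel of $u$. The *output* of the cell is $\frac12(h_1^++h_1^-,\,h_2^++h_2^-)$, and $g_z(u)\in\mathbb R^2$ denotes its conditional mean.

**Lemma 4.** *The following hold, with constants independent of $w$ and $z$.*

*(a) $d_1(\mu P_z,\mu'P_{z'})\le\frac12d_1(\mu,\mu')+\frac12|z-z'|$. The stationary law $\nu_z$ of $P_z$ is symmetric and satisfies $\nu_z(|u|>t)\le Ce^{-ct^2}$ and $d_1(\nu_z,\nu_{z'})\le|z-z'|$.*

*(b) The response $H(z)=\nu_zg_z$ has a bounded, Lipschitz derivative. So does $z\mapsto\nu_z\psi$ for every 1-Lipschitz $\psi$.*

*(c) For fixed rational $w$ and $z$, both $H(z)$ and its Jacobian can be computed to accuracy $\epsilon$ in time polynomial in $1/\epsilon$.*

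If the drive entered an energy function as a bias, $H$ would be a multiple of the gradient of a log partition function, and its Jacobian would be symmetric. The Jacobian of the cell is not symmetric. It also amplifies one direction, even though every unit has mean slope at most one.

**Lemma 5.** *There are rational $w$ and $z^*$, and a rational unit vector $\mathbf e\in\mathbb R^2$, such that the Jacobian $M_{ij}=\partial H_i/\partial z_j(z^*)$ satisfies*

$$M_{21}>M_{12}\qquad\text{and}\qquad\mathbf e^TM\mathbf e>1.$$

Both lemmas are proved in the appendix. The idea for Lemma 5 is to take $z_1$ large. The first pair of hidden units is then linear in the mean up to errors $e^{-cz_1^2}$, while its variance still changes at rate about $e^{-z_1}$. Raising $z_1$ makes $u$ noisier, and the second pair rectifies the extra noise into extra output. Thus $M$ is almost triangular, with $M_{11}\approx1$ and $M_{21}>0$.

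### 4.2. Following a Vector Field

We use many cells to make the sampler follow $\dot x=F(x)$ inside the cube $[-1,1]^d$, with the faces acting as walls. The following definition specifies the errors we allow.

**Definition 6.** *Fix a duration $0<\Delta\le\delta$. A pair $x\to x'$ in $[-1-\delta,1+\delta]^d$ is a* $\delta$-step *of $F$ if $\|x'-x\|_\infty\le\delta$ and, for every $i$,*

*(i) $x_i'-x_i\ge\Delta\,(F_i(x)-\delta)$ whenever $x_i\le1-\delta$;*

*(ii) $x_i'-x_i\le\Delta\,(F_i(x)+\delta)$ whenever $x_i\ge-1+\delta$.*

*A* $\delta$-trajectory *is a sequence of consecutive $\delta$-steps, each taking time $\Delta$. A coordinate is* high *if it is at least $1-2\delta$, and* low *if it is at most $-1+2\delta$.*

A high coordinate stays high as long as $F_i\ge\delta$. A low coordinate stays low as long as $F_i\le-\delta$.

**Theorem 7.** *There are constants $\lambda_\star<1$ and $C_\star\in\mathbb N$ with the following property. Let $K\ge2$ be an integer. Let $F(x)=Ax+F(0)$ be a field on $\mathbb R^d$, $d\le K$, with rational coefficients of absolute value at most $K$. Let $0<\tau\le K^{-C_\star}$ be rational, let $N\ge\tau^{-20}$ with $2N$ a perfect square, and put $L=\tau^2\sqrt{2N}$.*

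*In time polynomial in $N$ and the input length, one can construct a Gaussian-NReLU RBM with $\|W\|\le\lambda_\star$, with $O(d^2N)$ units, and with biases of absolute value at most $K^{C_\star}\sqrt N$. Write $y=(v_1,\dots,v_d)/L$. There are a set of* regular *visible states, a function $x=x(v)\in\mathbb R^d$, and a duration $\Delta\in[\tau/2,2\tau]$ such that:*

*(a) The regular states have $\pi$-measure at least $1-1/K$ and satisfy $\|x-y\|_\infty\le K^{C_\star}\tau$.*

*(b) Every $y\in[-1,1]^d$ occurs in a regular state with $|v|\le K^{C_\star}\sqrt N$.*

*(c) Let $K^{C_\star}\tau\le\delta\le1$ and $p\in[-1,1]^d$. From a regular state, take one step of the sampler and then add $\tau p$ to $y$. With probability at least $1-\exp(-L^2\tau^2\delta^2/K^{C_\star})$, the new state is regular and $x\to x'$ is a $\delta$-step of $F+p$.*

The sampler itself is the case $p=0$. We need the *push* $p$ only for a change of measure in Section 5.

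The proof is in the appendix. Tied weights directly supply the symmetric part of $A$, and the asymmetry of $M$ supplies the rest. Holding $y$ almost still requires feedback of gain one, which would ordinarily cost spectral norm one. Passing a fixed fraction of this feedback through the amplifying direction $\mathbf e$ lowers the cost to $\lambda_\star$.

### 4.3. Lower Bounds

**Corollary 8.** *For infinitely many $n$ there is a Gaussian-NReLU RBM with $\|W\|\le\lambda_\star$, $m=O(n)$, and biases $O(\sqrt n)$ whose sampler needs $e^{cn}$ steps to come within $1/4$ of $\pi$ from some state of norm $O(\sqrt n)$.*

*Proof.* Apply Theorem 7 with $d=1$, $F(x)=x$, $K=2$, $\delta=1/10$ and a fixed small $\tau$, and let $N$ grow. By (a) and (b), there is a regular state with $x$ high and another with $x$ low. By (c), each of these conditions survives a step with probability at least $1-e^{-cN}$. The two laws at time $t$ are therefore at distance at least $1-2te^{-cN}$, so they cannot both be close to $\pi$. □

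With Theorem 3, this shows that $0.9999<\lambda_\star<1$.

## 5. The Stationary Distribution

### 5.1. Computing in the Cube

Let $f:\{\pm1\}^k\to\{\pm1\}^k$ have each output bit given by a decision tree. Identify a leaf $l$ with the set of pairs $(j,\varepsilon)$ such that its path requires bit $j$ to equal $\varepsilon$. Let $\mathrm{val}(l)\in\{\pm1\}$ be its label. Take $K$ larger than a suitable absolute constant and larger than 20 times the total number of leaves.

Our field acts on a *clock* $(c_1,c_2)$, two *registers* $r^+,r^-\in\mathbb R^k$, and two *gates* $G_l^+,G_l^-$ for each leaf:

$$\begin{aligned}
F_{c_1}&=(4c_1-5c_2)/K,\qquad F_{c_2}=(5c_1+4c_2)/K,\\
F_{G_l^\pm}&=10\Big(\pm c_1+\sum_{(j,\varepsilon)\in l}(\varepsilon r_j^\pm-1)\Big)-7,\\
F_{r_i^\mp}&=r_i^\mp+\sum_{l\in\text{tree }i}\mathrm{val}(l)\,(G_l^\pm+1).
\end{aligned}\tag{1}$$

The clock travels around the square. While $c_1$ is near $+1$, the gates read $r^+$ and write to $r^-$. While $c_1$ is near $-1$, they do the reverse.

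A register *holds* the word $\omega\in\{\pm1\}^k$ if its coordinates are high or low according to $\omega$. A state is a *$+$tick* if $|c_1|\le\delta$ and $c_2$ is low, and a *$-$tick* if $|c_1|\le\delta$ and $c_2$ is high. A *half-turn* runs from a tick to the next tick of the opposite sign. A state is *$\pm$ready with word $\omega$* if it is a $\pm$tick, all gates are low, and $r^\pm$ holds $\omega$.

**Lemma 9.** *Let $2e^{-K/100}\le\delta\le K^{-3}$.*

*(a) A $\delta$-trajectory of $F$ that starts $\pm$ready with word $\omega$ is $\mp$ready with word $f(\omega)$ one half-turn later. During the half-turn $r^\pm$ holds $\omega$, and any coordinate $r_i^\mp$ that already holds $f_i(\omega)$ keeps it.*

*(b) Every half-turn ends within time $18K$. The durations of any two half-turns agree up to a factor $1+O(1/K)$.*

*(c) Every $\delta$-trajectory of $F(x)+4K\delta\operatorname{sign}(x)$ reaches a ready state within time $K^2$, wherever it starts.*

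The proof is in the appendix.

### 5.2. Polynomial Space

Say that a function $\Gamma$ on bit strings of a fixed length *has space $S$* if it is computed by a deterministic one-tape machine of description length at most $S$ that uses at most $S$ cells, including input and output. Let $U$ denote a uniformly random input, or *seed*.

**Theorem 10.** *Let $\Gamma$ have space $S$ and take values in $\{\pm1\}^j$. In time polynomial in $S$ and $1/\epsilon$, one can construct a Gaussian-NReLU RBM with $\|W\|\le\lambda_\star$ and polynomially bounded biases such that, for $v\sim\pi$,*

$$\big\|\mathrm{Law}(\operatorname{sign}v_1,\dots,\operatorname{sign}v_j)-\mathrm{Law}(\Gamma(U))\big\|_{TV}\le\epsilon.$$

We cannot choose where the chain starts, so we must show that recovery from a corrupted state is far more likely than corruption. This comparison of rare events is in the spirit of Freidlin and Wentzell (1984).

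*Proof.* **The map $f$.** A word consists of a display of $j$ bits, a seed, a machine configuration, and a timer modulo $J$. Here $J=2^{\mathrm{poly}(S,1/\epsilon)}$ is a power of two that exceeds both $C/\epsilon$ and the running time of the machine.

The map $f$ always increments the timer. If the timer is not at its maximum, $f$ also advances the configuration by one step, with halted configurations staying fixed. If the timer is at its maximum, $f$ copies the output cells to the display, loads the initial configuration for the current seed, and increments the seed cyclically.

The timer test and the carries are decision lists, and a machine step is local. Hence every bit of $f$ has a decision tree of polynomial size. Call a word *settled* if it is in the image of $f^{2J}$. Along the orbit of a settled word, the display cycles through the values of $\Gamma$ on all seeds, showing each for $J$ steps.

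Form the field (1) with $K\ge C/\epsilon$, listing the display coordinates of $r^+$ first. Apply Theorem 7 with $\tau=K^{-20C_\star}$ and $N=2\tau^{-20}$. Set

$$\delta_0=K^{-3},\qquad\delta_1=K^{C_\star}\tau,\qquad q=\exp(-L^2\tau^2K^{-C_\star-6})\le e^{-K^2},\qquad T=4^K.$$

Let $\mathcal G$ be the set of regular states whose $x$ can be reached by a $\delta_0$-trajectory from a ready state with a settled word. By Theorem 7(c), the chain leaves $\mathcal G$ with probability at most $q$ per step.

**Entering $\mathcal G$.** Start from any regular state, and apply the push $p=4K\delta_1\operatorname{sign}(x)$ for $t_1=\lceil K^2/\Delta\rceil\le3K^2/\tau$ steps. By Theorem 7(c), with probability at least $1-t_1e^{-L^2\tau^4}\ge1/2$ all states are regular and all steps are $\delta_1$-steps of the pushed field. Lemma 9(c) then gives a state that is ready with tolerance $\delta_1$, and hence with tolerance $\delta_0$.

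A push shifts the visible Gaussian noise by $L\tau p$. By (F1) and the chain rule, the relative entropy of the pushed path with respect to the true path is at most

$$t_1\cdot\tfrac12L^2\tau^2\cdot K(4K\delta_1)^2\le24\,L^2\tau^3K^{2C_\star+5}\le\tfrac14\log(1/q).$$

By (F3), the true chain reaches a regular ready state within $t_1$ steps with probability at least $\sqrt q/4$. After $2J$ more half-turns the word is settled. Since $J\le2^K$, all of this takes fewer than $T$ steps. So from every regular state,

$$\Pr(v^{(T)}\in\mathcal G)\ge\tfrac14\sqrt q\,(1-Tq)\ge\sqrt q/8.$$

In stationarity the flows into and out of $\mathcal G$ are equal, which gives

$$\frac{\sqrt q}{8}\,\pi(\text{regular}\setminus\mathcal G)\le\Pr(v^{(0)}\notin\mathcal G,\,v^{(T)}\in\mathcal G)=\Pr(v^{(0)}\in\mathcal G,\,v^{(T)}\notin\mathcal G)\le Tq.$$

Therefore $\pi(\mathcal G)\ge1-1/K-8T\sqrt q\ge1-2/K$.

**Averaging over time.** Run the stationary chain for $T$ steps. With probability at least $1-3/K$, it starts in $\mathcal G$, stays regular, and takes only $\delta_0$-steps. A full cycle through the seeds has at most $2^K$ half-turns, so such a run contains at least $K$ full cycles.

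Each seed accounts for $J$ consecutive half-turns. By Lemma 9(a), the display part of $r^+$ holds the corresponding value of $\Gamma$ during all but at most two of them. By Theorem 7(a), the visible signs then show the same value. By Lemma 9(b), all half-turns have nearly equal length.

The empirical law of the sign pattern is thus within $O(1/J+1/K)$ of the law of $\Gamma(U)$, with probability at least $1-3/K$. The expectation of this empirical law is the law of the sign pattern under $\pi$. □

The converse, proved in the appendix, shows that nothing more is possible.

**Theorem 11.** *Let $W,a,b$ be rational with $\|W\|<1$. The law of $\operatorname{sign}(v)$ under $\pi$ is within $\epsilon$ of the law of $\Gamma(U)$, for a function $\Gamma$ that can be computed from the parameters in space polynomial in their length, $\Theta$ and $1/\epsilon$.*

## 6. Complexity of Rectified RBMs

There is no partition function to compute for these models, so we consider the simplest question about $\pi$.

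**Name:** NReLU-SIGN
**Instance:** Rational $W,a,b$ with $\|W\|\le\lambda_\star$, and a bound on $|a|+|b|$ in unary. It is promised that $\pi(v_1>0)$ is at least $0.99$ or at most $0.01$.
**Output:** Which of the two cases holds.

**Corollary 12.** *NReLU-SIGN is PSPACE-complete.*

*Proof.* For membership, apply Theorem 11 and enumerate the seeds. For hardness, apply Theorem 10 to the function that ignores its seed and outputs the verdict of a given polynomial-space computation. □

An *energy-based model of size $S$* is a marginal of a distribution on $\{\pm1\}^S$ proportional to $e^{-E}$, where $E$ is computed by a Boolean circuit of size $S$. This includes binary Boltzmann machines of any depth and connectivity.

**Corollary 13.** *Unless $\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, there is a polynomial-size family of Gaussian-NReLU RBMs with $\|W\|\le\lambda_\star$ whose stationary sign patterns cannot be approximated within total variation $1/100$ by energy-based models of polynomial size.*

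The proof is in the appendix. We also show there how to remove the hidden biases, which are absent from the model of Tosh (2016), at the price of one visible bias with polynomially many bits.

These are worst-case results with very large constants, and they make no claim about trained networks. We have located the onset of slow mixing between $0.9999$ and $\lambda_\star$, but we have not determined it exactly. It also remains open whether slow mixing and PSPACE-hardness begin at the same norm.

## References

Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Braverman, M., Rojas, C., and Schneider, J. Tight space-noise tradeoffs in computing the ergodic measure. arXiv:1508.05372, 2015.

Büttiker, M. Transport as a consequence of state-dependent diffusion. *Zeitschrift für Physik B*, 68, 1987.

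Eldan, R., Koehler, F., and Zeitouni, O. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

Feng, W., Guo, H., and Yang, M. Rapid mixing in positively weighted restricted Boltzmann machines. arXiv:2604.00963, 2026.

Freidlin, M. and Wentzell, A. *Random Perturbations of Dynamical Systems*. Springer, 1984.

Gemmell, P. and Sudan, M. Highly resilient correctors for polynomials. *Information Processing Letters*, 43, 1992.

Guo, H., Spielman, D., and Zhang, X. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

Heckerman, D., Chickering, D., Meek, C., Rounthwaite, R., and Kadie, C. Dependency networks for inference, collaborative filtering, and data visualization. *Journal of Machine Learning Research*, 1, 2000.

Kwon, Y., Qin, Q., Wang, G., and Wei, Y. A phase transition in sampling from restricted Boltzmann machines. arXiv:2410.08423, 2024.

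Landauer, R. Motion out of noisy states. *Journal of Statistical Physics*, 53, 1988.

Long, P. and Servedio, R. Restricted Boltzmann machines are hard to approximately evaluate or simulate. In *ICML*, 2010.

Nair, V. and Hinton, G. Rectified linear units improve restricted Boltzmann machines. In *ICML*, 2010.

Orponen, P. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8, 1996.

Papadimitriou, C. and Vishnoi, N. On the computational complexity of limit cycles in dynamical systems. In *ITCS*, 2016.

Ravanbakhsh, S., Póczos, B., Schneider, J., Schuurmans, D., and Greiner, R. Stochastic neural networks with monotonic activation functions. In *AISTATS*, 2016.

Roberts, G. and Rosenthal, J. One-shot coupling for certain stochastic recursive sequences. *Stochastic Processes and their Applications*, 99, 2002.

Stockmeyer, L. The complexity of approximate counting. In *STOC*, 1983.

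Su, Q., Liao, X., Li, C., Gan, Z., and Carin, L. Unsupervised learning with truncated Gaussian graphical models. In *AAAI*, 2017.

Tosh, C. Mixing rates for the alternating Gibbs sampler over restricted Boltzmann machines and friends. In *ICML*, 2016.

Van den Broeck, C., Parrondo, J., and Toral, R. Noise-induced nonequilibrium phase transition. *Physical Review Letters*, 73, 1994.

## Appendix: Proof Details

### Proofs from Section 2

*Proof of Lemma 1.* (a) Let $\Phi$ be the standard normal distribution function, and put $t=z/s(z)$. The derivative of $R(z,\xi)$ in $z$ is almost everywhere $(1+s'\xi)\mathbb 1[\xi>-t]$, where $s'=s(1-\sigma)/2$. By Cauchy–Schwarz, it suffices to bound the second moment $\kappa(z)$ of this derivative. We have

$$\kappa(z)\le1-\Phi(-t)+2s'\Phi'(t)+s'^2.$$

Since $s'^2\le1/27$, this is below 1 for $z\le0$. For $z\ge0$, the Mills ratio bound $\Phi'(t)\le(1+t)\Phi(-t)$ gives

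$$\kappa(z)-1\le s'^2-(1-\gamma)\Phi(-t),\qquad\gamma=(1+z)(1-\sigma(z))\le0.6.$$

On $z\ge0$, the function $s'$ decreases and $t$ increases. Also, $\gamma$ decreases on $z\ge1$. Evaluating at endpoints gives the following bounds.

| $z\in$ | $s'^2\le$ | $1-\gamma\ge$ | $\Phi(-t)\ge$ |
|---|---|---|---|
| $[0,1]$ | 0.032 | 0.40 | 0.12 |
| $[1,1.5]$ | 0.014 | 0.46 | 0.048 |
| $[1.5,2]$ | 0.0069 | 0.54 | 0.016 |
| $[2,2.5]$ | 0.00313 | 0.64 | 0.0046 |
| $[2.5,2.8]$ | 0.00133 | 0.73 | 0.0019 |
| $[2.8,3.1]$ | 0.00078 | 0.78 | 0.00075 |
| $[3.1,3.4]$ | 0.00045 | 0.82 | 0.00027 |
| $[3.4,\infty)$ | 0.00028 | 0 | 0 |

Every row gives $\kappa(z)\le1.0003$.

(b) Let $p_z$ be the density of $\mathcal N(z,\sigma(z))$. The $j$-th derivative $\mathcal R^{(j)}(z)$ of the measure $\mathcal R(z)$ is the image of $\partial_z^jp_z(x)\,dx$ under $x\mapsto x_+$. It has total mass zero for $j\ge1$. We claim that

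$$\int(1+|x-z_+|)\,d|\mathcal R^{(j)}(z)|\le C\qquad(0\le j\le3).$$

The ratio $\partial_z^jp_z/p_z$ is a polynomial in $(x-z)/s$ and $1/s$ with bounded coefficients. For $z\ge-1$, the claim follows because $1/s$ is bounded and $|x_+-z_+|\le|x-z|$. For $z<-1$, the half-line $x>0$ lies more than $1/s$ standard deviations from the mean, so the Gaussian tail dominates every power of $1/s$. The atom at zero is then bounded because the total mass is 0 or 1.

A derivative of $\mathbb E\psi(h)$ of positive order is the integral of $\psi(x)-\psi(\zeta_+)$ against a product of these measures. The claim bounds this integral.

(c) We have $\phi'=\Phi(t)+s'\Phi'(t)$, which lies in $[0,1]$ by the estimates in (a). Since $R$ is 1-Lipschitz in $\xi$, we have $V\le1$. By (a), $\sqrt V$ is Lipschitz, and hence so is $V$. Finally, for $z\ge0$,

$$|\sqrt V-s|\le\|(|\xi|-z)_+\|_{L^2}\le e^{-z^2/4}.\qquad\square$$

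*Proof of Lemma 2.* Since $|h|\le|b|+\|W\||v|+|\xi|$, we have

$$\mathbb E\big[\,|v'|\;\big|\;v\,\big]\le\|W\|^2|v|+(1-\|W\|^2)\Theta.$$

This gives the bound on $\mathbb E|v^{(t)}|$. The kernel is weakly continuous, so any limit point of the time-averaged laws started at the origin is a stationary law $\pi$ with $\mathbb E_\pi|v|\le\Theta$.

If $|v|\le r$, then $|a+Wh|\le r+2\Theta$ with probability at least $1/2$. The law of $v'$ therefore dominates $\epsilon_0\,\mathcal N(0,I/2)$, where $\epsilon_0=2^{-1-n/2}e^{-(r+2\Theta)^2}$.

Couple the chain with a stationary copy so that they merge with probability at least $\epsilon_0$ whenever both lie in this ball. By Markov's inequality, the probability $p_t$ that they have not merged satisfies

$$p_{t+1}\le p_t-\epsilon_0\big(p_t-(|v^{(0)}|+2\Theta)/r\big).$$

Hence $p_t\le(1-\epsilon_0)^t+(|v^{(0)}|+2\Theta)/r$. As $r$ is arbitrary, the chain converges from every state, and $\pi$ is unique. Taking $r=4\Theta/\epsilon$ gives the stated time. □

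### Proofs from Section 4

*Proof of Lemma 4.* (a) Run two cells with the same Gaussian variables, from $(u,z)$ and $(\hat u,\hat z)$. Lemma 1(a) gives

$$\mathbb E|u'-\hat u'|\le8w^2|u-\hat u|+4\sqrt2\,w|z-\hat z|.$$

Both coefficients are at most $1/2$. This proves the contraction, the existence of $\nu_z$, and its Lipschitz dependence on $z$. The kernel commutes with $u\mapsto-u$, so $\nu_z$ is symmetric.

Put $X=h_1^+-h_1^-+h_2^+-h_2^-$. Then $|X|\le4w|u|+\sum|\xi_i^\pm|$, so $\|u'\|_{L^k}\le4w^2\|u\|_{L^k}+C\sqrt k$ for all $k\ge1$. Iterating from $u=0$ gives the tail bound.

(b) Let $\psi_z$ be either $g_z$ or $P_z\psi$. In the second case $\nu_z\psi_z=\nu_z\psi$. By Lemma 1(b), $\psi_z(u)$ has bounded first and second derivatives in $(z,u)$.

We use the Poisson equation, as is usual in stochastic approximation (Benveniste et al., 1990). Fix $z_0$, and set

$$\chi=\sum_{j\ge0}\big(P_{z_0}^j\psi_{z_0}-\nu_{z_0}\psi_{z_0}\big),\qquad\Psi_z=\psi_z+P_z\chi-\chi.$$

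By (a), the series converges and $\chi$ is $C$-Lipschitz. The function $\Psi_{z_0}$ is the constant $\nu_{z_0}\psi_{z_0}$. By Lemma 1(b), the derivative $\Lambda(u)=\partial_z\Psi_z(u)|_{z=z_0}$ is bounded and Lipschitz in $u$, and the second derivatives of $\Psi_z(u)$ in $z$ are bounded. So for every law $\mu$ with finite mean,

$$\mu\Psi_z=\nu_{z_0}\psi_{z_0}+(\nu_{z_0}\Lambda)(z-z_0)+O\big(|z-z_0|^2+|z-z_0|\,d_1(\mu,\nu_{z_0})\big).\tag{2}$$

For $\mu=\nu_z$, the left side equals $\nu_z\psi_z$ and the error is $O(|z-z_0|^2)$. Thus the derivative at $z_0$ is $\nu_{z_0}\Lambda$. The quadratic remainder is uniform in $z_0$, so the derivative is Lipschitz.

(c) By (a), $H(z)=P_z^jg_z(0)+O(2^{-j})$. Replace each normal variable by a uniform choice among $\mathrm{poly}(1/\epsilon)$ quantiles, and round the state to $\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$. Each step changes by $O(\epsilon)$ in $d_1$, and contraction keeps the accumulated error $O(\epsilon)$. The resulting chain has polynomially many states, so its law can be computed directly. By (b), finite differences with spacing $\sqrt\epsilon$ give the Jacobian to accuracy $O(\sqrt\epsilon)$. □

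*Proof of Lemma 5.* The function $\phi$ is nonnegative and nonconstant on $\mathbb R$, so it is not concave. Fix a rational $z_2$ with $\phi''(z_2)>0$. Let $k$ be a large integer and take $w=9^{-k}$.

Consider a stationary cell, with $X$ as in the previous proof. Then $\mathbb EX=0$ and $\mathbb E|X|^3\le C$. Conditioning on $u$ and using that $\phi$ and $V$ are Lipschitz gives

$$\mathbb EX^2=2V(z_1)+2V(z_2)+O(w).$$

Let $\phi_w(x)=\mathbb E\phi(x+w\eta)$. By the symmetry of $\nu_z$ and Taylor's theorem,

$$H_2(z)=\mathbb E\phi(z_2+wu')=\mathbb E\phi_w(z_2+w^2X)=\phi_w(z_2)+w^4\phi''(z_2)\big(V(z_1)+V(z_2)\big)+O(w^5).$$

By Lemma 1(c), $V(k+1)-V(k)\ge e^{-k}/2$ for large $k$. Since $w=o(e^{-k})$, it follows that $H_2(k+1,z_2)-H_2(k,z_2)>w^5$. The mean value theorem and continuity give a rational $z^*=(z_1^*,z_2)$ with $k<z_1^*<k+1$ and $M_{21}>w^5$.

For every drive with $z_1\ge k-1$, symmetry and the tail bound in Lemma 4(a) give

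$$0\le H_1(z)-z_1\le\mathbb E\,(w|u|+|\xi|-z_1)_+\le Ce^{-ck^2}.$$

Since $H$ has a Lipschitz derivative, finite differences with spacing $e^{-ck^2/2}$ yield $|M_{11}-1|+|M_{12}|\le Ce^{-ck^2/2}$. This is smaller than any fixed power of $w$ for large $k$, so $M_{21}>M_{12}$. For $x=(1,w^6)$,

$$x^T(M-I)x\ge w^{11}-Cw^{12}-Ce^{-ck^2/2}>0.$$

Take a rational unit vector $\mathbf e$ close to $x/|x|$. □

*Proof of Theorem 7.* Fix $w,z^*,\mathbf e,M$ from Lemma 5, and put $\beta=\mathbf e^TM\mathbf e>1$ and $\rho=\tau^2$. Let $\theta>0$ be a sufficiently small rational constant. We write $O^*(t)$ for a quantity of norm at most $K^Ct$. These exponents do not depend on $C_\star$, which is chosen last. Let $\mathbf 1_i$ be the coordinate vectors of $\mathbb R^d$, and let $\mathbf 1$ be their sum.

**Construction.** The *core* consists of $d$ visible units, whose value is $Ly$. We attach a *bank* of $N$ cells for each of the following $d\times2$ matrices $Q_\alpha$:

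$$Q_i=\theta\,\mathbf 1_i\mathbf e^T\quad(i\le d),\qquad Q_{ij}=\sqrt\tau\left[\mathbf 1_i,\ \frac{A_{ji}-A_{ij}}{M_{21}-M_{12}}\,\mathbf 1_j\right]\quad(i<j).$$

Then $\sum_\alpha Q_\alpha Q_\alpha^T=\theta^2I+O^*(\tau)$, so the block row $[Q_\alpha]_\alpha$ has norm at most $2\theta$. The choice of $Q_{ij}$ makes the matrix

$$\Sigma=\tfrac12I+\tau A-\sum_\alpha Q_\alpha MQ_\alpha^T=\big(\tfrac12-\theta^2\beta\big)I+O^*(\tau)\tag{3}$$

symmetric. Let $B=\Sigma^{1/2}$, so that $\|B\|^2\le1/2$. There are three kinds of hidden units.

1. In a cell of bank $\alpha$, the unit $h_i^\pm$ has bias $z_i^*$ and weight $\pm w$ to the cell's own visible unit. Its weights to the core are the $i$-th column of $Q_\alpha/\sqrt{2N}$.
2. There are $d$ *linear units*. Their core weights are the columns of $B$, and their biases are $KL$.
3. There are $2d$ *wall units*. Their core weights are $\pm\frac12\mathbf 1_i$, and their biases are $L/2$.

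The visible units of the cells have bias zero. The core has bias

$$L\Big(\tau F(0)-KB\mathbf 1-\rho^{-1}\sum_\alpha Q_\alpha H(z^*)\Big).\tag{4}$$

Some of these numbers are irrational. By Lemma 4(c), we can compute the matrices and $H(z^*)$ to accuracy $\tau^5$ in polynomial time. This perturbs (3), and (4) divided by $L$, by $O^*(\tau^3)$. In the dynamical estimates below, (3) is applied only to vectors of size $O^*(1)$, so the stated error terms absorb the rounding.

**The norm.** The signs $\pm w$ make the row of each cell's visible unit orthogonal to all other rows of $W$. Thus $WW^T$ is block diagonal, with blocks $4w^2I$ and

$$\tfrac12I+\Sigma+\sum_\alpha Q_\alpha Q_\alpha^T=\big(1-\theta^2(\beta-1)\big)I+O^*(\tau).$$

We may take $\lambda_\star^2=1-\theta^2(\beta-1)/2$.

**One step.** The cells of bank $\alpha$ have drive $z_\alpha=z^*+\rho Q_\alpha^Ty$. Let $\mu_\alpha$ be the empirical law of their visible units, and let $o_\alpha$ be their average output. The bank contributes $\rho^{-1}Q_\alpha o_\alpha$ to $y'$. Define

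$$Z=\frac{|\eta|+|\xi|}{L}+\frac1\rho\sum_\alpha\Big(|o_\alpha-\mu_\alpha g_{z_\alpha}|+d_1(\mu_\alpha',\mu_\alpha P_{z_\alpha})\Big),$$

where $\eta$ is the noise of the core and $\xi$ is the noise of the linear and wall units. Let $\bar y$ be the point of $[-1,1]^d$ nearest to $y$. We have $|R(z,\xi)-z_+|\le|\xi|$ and $(1+y_i)_+-(1-y_i)_+=y_i+\bar y_i$. Hence, in every state,

$$\begin{aligned}y'={}&\tfrac14(y+\bar y)+B\big[(By+K\mathbf 1)_+-K\mathbf 1\big]+\tau F(0)\\&+\rho^{-1}\sum_\alpha Q_\alpha\big(\mu_\alpha g_{z_\alpha}-H(z^*)\big)+\tau p+O^*(Z).\end{aligned}\tag{5}$$

**Contraction of the defect.** Define

$$\ell_\alpha=\rho^{-1}d_1(\mu_\alpha,\nu_{z_\alpha}),\qquad\ell=\Big(\sum_\alpha\ell_\alpha^2\Big)^{1/2},\qquad D=|y-\bar y|+\ell.$$

The *defect* $D$ measures how far the core is outside the cube and how far the banks are from equilibrium. By Lemma 4(b) and the Lipschitz property of $g_z$,

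$$\rho^{-1}\big(\mu_\alpha g_{z_\alpha}-H(z^*)\big)=MQ_\alpha^T\bar y+O\big(\ell_\alpha+|Q_\alpha^T(y-\bar y)|\big)+O^*(\rho).$$

The vector $By+K\mathbf 1$ is nonnegative when $\|y\|_\infty\le2$. So the first two terms of (5) differ from $(\frac12I+\Sigma)\bar y$ by at most $\frac34|y-\bar y|$. With (3), this gives

$$|y'-\bar y|\le\tfrac34|y-\bar y|+C\theta D+O^*(\tau+Z).$$

The left side bounds the distance from $y'$ to the cube. For small $\theta$ we also get $|y'-y|\le2D+O^*(\tau+Z)$. By Lemma 4(a) and the triangle inequality, $\ell'\le\frac12\ell+2\theta|y'-y|+Z$. For small $\theta$, these estimates combine to give

$$D'\le0.8\,D+K^{C_1}(\tau+Z)\tag{6}$$

with an absolute constant $C_1$.

**The noise.** Condition on the current state. The new values $u_i'$ in a bank are independent. They have bounded variances and satisfy $\|u_i'\|_{L^2}\le C(1+|u_i|)$. Let $\mathsf F_i$ be their distribution functions.

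At each point $t$, the empirical distribution function differs from its mean, in expectation, by at most

$$\min\Big(N^{-1/2},\ \frac2N\sum_i\mathsf F_i(t)\big(1-\mathsf F_i(t)\big)\Big).$$

If $u_i''$ is an independent copy of $u_i'$, then

$$\int_{|t|>r}2\mathsf F_i(1-\mathsf F_i)\,dt\le\frac1r\,\mathbb E\big[|u_i'-u_i''|\,(|u_i'|+|u_i''|)\big]\le\frac{C(1+|u_i|)}r.$$

The average of the $|u_i|$ is at most $C+D$. Splitting the integral at $r=N^{1/4}$ gives

$$\mathbb E\,d_1(\mu_\alpha',\mu_\alpha P_{z_\alpha})\le C(1+D)N^{-1/4}.$$

The other terms of $Z$ have expectation $O^*(1/L)$. Since $N\ge\tau^{-20}$,

$$\mathbb E[Z\mid v]=O^*(\tau^3)(1+D)\le\tau^2(1+D)/4.\tag{7}$$

As a function of the Gaussian variables used in the step, each bank term inside the sum defining $Z$ is $C/\sqrt N$-Lipschitz. So $Z$ is $O^*(1/L)$-Lipschitz. By (F2), whenever $D\le1$ and $\zeta\ge\tau^2$,

$$\Pr(Z>\zeta\mid v)\le\exp(-L^2\zeta^2/K^C).\tag{8}$$

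**Regular states.** Call a state *regular* if $D\le20K^{C_1+1}\tau$. By (6), a regular state is followed by another whenever $Z\le\tau$.

By Lemma 2, $\mathbb E_\pi D$ is finite. Taking expectations in (6) and using (7) gives $\mathbb E_\pi D\le20K^{C_1}\tau$. Markov's inequality proves the first claim of (a).

For (b), fix $y$ in the cube and draw the cells of each bank independently from $\nu_{z_\alpha}$. The tail bound in Lemma 4(a) gives $\mathbb E\,d_1(\mu_\alpha,\nu_{z_\alpha})\le C/\sqrt N$. Thus $\mathbb ED=O^*(1/L)$ and $\mathbb E|v|=O^*(\sqrt N)$, so some outcome has both required properties.

**The slow variable.** The banks respond to $y$ with a delay, which we now remove by a change of variable. Take $\chi$ and $\Psi_z$ from the proof of Lemma 4(b), with $\psi_z=g_z$ and $z_0=z^*$. Set

$$\tilde y=y+\rho^{-1}\sum_\alpha Q_\alpha\big(\mu_\alpha\chi-\nu_{z^*}\chi\big).$$

Let $\tilde M$ be the Jacobian of $z\mapsto\nu_z\chi$ at $z^*$. In a regular state, Lemma 4(b) gives

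$$\tilde y=y+\sum_\alpha Q_\alpha\tilde MQ_\alpha^Ty+O^*(\tau)=\kappa_0\,y+O^*(\tau),\qquad\kappa_0=1+\theta^2\mathbf e^T\tilde M\mathbf e.$$

For small $\theta$ we have $\kappa_0\in[1/2,2]$. Define $x=\tilde y/\kappa_0$ and $\Delta=\tau/\kappa_0$. Then $x=y+O^*(\tau)$ in regular states, which completes (a).

Now take a step from a regular state. We have $\|y\|_\infty\le2$ and $\mu_\alpha'\chi=\mu_\alpha P_{z_\alpha}\chi+O(\rho Z)$. So (5) becomes

$$\begin{aligned}\tilde y'-\tilde y={}&\big(\Sigma-\tfrac12I\big)y-\tfrac14(y-\bar y)+\tau F(0)\\&+\rho^{-1}\sum_\alpha Q_\alpha\big(\mu_\alpha\Psi_{z_\alpha}-H(z^*)\big)+\tau p+O^*(Z).\end{aligned}$$

Both $|z_\alpha-z^*|$ and $d_1(\mu_\alpha,\nu_{z^*})$ are $O^*(\rho)$. By (2), the term containing the sum equals $\sum_\alpha Q_\alpha MQ_\alpha^Ty+O^*(\rho)$. Using (3) and $x=y+O^*(\tau)$, we obtain

$$\frac{x'-x}{\Delta}=F(x)+p-\frac{y-\bar y}{4\tau}+O^*(\tau+Z/\tau).\tag{9}$$

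Let $\zeta=\delta\tau/K^{C_2}$ for a large constant $C_2\le C_\star$, so that $\tau^2\le\zeta\le\tau$. Suppose that $Z\le\zeta$. Then the new state is regular, and the error in (9) is at most $\delta$. The distances of $x$ and $x'$ from the cube and from each other are $O^*(\tau)$, hence at most $\delta$.

If $x_i\le1-\delta$, then $y_i\le1$, so the $i$-th coordinate of $-(y-\bar y)$ is nonnegative. This gives condition (i) of Definition 6, and condition (ii) is symmetric. Finally, (8) gives the probability bound in (c) once $C_\star$ is large enough. □

### Proofs from Section 5

*Proof of Lemma 9.* The push in (c) and the error $\delta$ together change any speed by at most $5/K^2$. All numerical bounds below allow for this. In particular, while $F_i\ge0.9$, coordinate $i$ becomes high within time 5 and stays high. The same holds with signs reversed.

**The clock.** Suppose that $c_1$ is high. We claim that $c_2$ becomes high within time $6K$, and that $c_1\ge0.9$ up to that moment.

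While $c_1\ge0.9$ and $c_2$ is not high, $c_2$ increases at speed at least $0.4/K$. While $c_2\le0.75$, we have $F_{c_1}\ge0.2/K$, so $c_1$ stays high. After that, and as long as $c_1\ge0.9$, the speed of $c_2$ is at least $7/K$. Meanwhile $c_1$, when below $1-\delta$, falls at speed at most $1.5/K$. So $c_1$ loses less than $0.06$ before $c_2$ is high, which proves the claim.

The clock field commutes with quarter-turns. A half-turn from a $+$tick therefore has three phases.

1. The coordinate $c_1$ increases until it is high, while $c_2\le-0.9$.
2. The coordinate $c_2$ increases until it is high, while $c_1\ge0.9$.
3. The coordinate $c_1$ decreases into $[-\delta,\delta]$, while $c_2$ stays high.

The total time is at most $18K$, and $c_1\ge-\delta$ throughout. Away from the walls, clock speeds are at most $10/K$. So phase 2 lasts at least $K/6$, and $c_1\le0.5$ during the final $K/25$ time units. Half-turns from $-$ticks are symmetric.

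(a) Start $+$ready with word $\omega$. Since $c_1\ge-\delta$, every gate $G_l^-$ has field at most $-1$ and stays low. Hence $|F_{r_i^+}-r_i^+|\le K\delta$, and $r^+$ keeps $\omega$.

If $\omega$ does not reach the leaf $l$, then $G_l^+$ has field at most $-1$ and stays low. For the one leaf of tree $i$ that $\omega$ does reach, the field is $10c_1-7+O(K\delta)$. That gate becomes high within the first 5 time units of phase 2. Then $f_i(\omega)F_{r_i^-}\ge0.9$, so $r_i^-$ holds $f_i(\omega)$ within 5 more.

Whenever $r_i^-$ holds $f_i(\omega)$, we have $f_i(\omega)F_{r_i^-}\ge0.9$ regardless of the value of that gate. So $r_i^-$ keeps its value. The gate returns to low during the final $K/25$ time units.

(b) Compare two clock trajectories $\mathbf c$ and $\hat{\mathbf c}$ started at $+$ticks, after reflecting if necessary. Let $E=\max(4\delta,\|\mathbf c-\hat{\mathbf c}\|_\infty)$, which is initially $4\delta$.

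A coordinate difference of size at most $2\delta$ has size at most $4\delta$ after one step. If instead $c_i-\hat c_i>2\delta$, then $c_i>-1+\delta$ and $\hat c_i<1-\delta$. In that case condition (ii) of Definition 6 applies to $c_i$, condition (i) applies to $\hat c_i$, and the difference stays positive. Therefore

$$E'\le E+\Delta\,(9E/K+2\delta).$$

Up to time $18K$, this gives $E=O(K\delta)$. When the shorter half-turn ends, the other is in phase 3 with $c_1=O(K\delta)$. It ends within a further time $O(K^2\delta)=O(1/K)$.

(c) As long as neither clock coordinate is high or low, both conditions of Definition 6 apply. Take the inner product of the step with $\mathbf c/|\mathbf c|$, or with $(1,0)$ if $\mathbf c=0$. This gives

$$|\mathbf c'|\ge|\mathbf c|+\Delta\,\big(4|\mathbf c|/K+4K\delta-2\delta\big).$$

So $|\mathbf c|+\delta$ grows by a factor of at least $1+\Delta/K$ per step. Some clock coordinate is high or low within time $2K\log(2/\delta)\le K^2/50$. A $+$tick follows within time $O(K)$.

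In the next half-turn, all gates $G_l^-$ are low after time 5. From then on, each $r_i^+$ that is neither high nor low satisfies

$$|(r_i^+)'|\ge|r_i^+|+\Delta\,(|r_i^+|+\delta).$$

Within a further time $2\log(2/\delta)\le K/50$, the register $r^+$ holds some word, and it keeps that word. After 5 more time units, the gates of all leaves not reached by the word are low. At least $K/6-K/50-10$ time units of phase 2 remain. The argument for (a) now shows that the half-turn ends in a ready state. □

*Proof of Theorem 11.* By Lemma 2, it suffices to run the chain from the origin for $T=\exp(O(\Theta^2/\epsilon^2))$ steps. Except with probability $\epsilon$, all the states have norm at most $T\Theta/\epsilon$.

Store the state rounded down to polynomially many bits, which preserves signs. By Lemma 1(a), this precision allows $a+Wh$ to be computed with expected error at most $\epsilon/T$. By (F1), that changes the law of the next state by at most $\epsilon/T$. The rounded Gaussian can be sampled to the same accuracy. We obtain a randomized algorithm with total variation error $O(\epsilon)$ that uses polynomial space and exponential time.

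Its output probabilities are entries of an exponentially high power of a stochastic matrix of exponential size. Recursive repeated squaring computes such entries to polynomially many bits in polynomial space. Let $\Gamma$ invert the resulting cumulative distribution function, using a seed long enough that rounding costs at most $\epsilon$. Rescaling $\epsilon$ completes the proof. □

### Proofs from Section 6

*Proof of Corollary 13.* Fix a PSPACE-complete language. For inputs of length $k$, let $\mathbb F$ be a field of characteristic two with between $10k$ and $20k$ elements. Let $P:\mathbb F^k\to\mathbb F$ be the multilinear extension of the indicator of the language. It is computable in polynomial space. Apply Theorem 10 to $\Gamma(x)=(x,P(x))$ with $\epsilon=1/100$.

Suppose that energy-based models of polynomial size approximate the resulting machines. Each model then has a marginal $\mu$ within $1/50$ of the law of $\Gamma(U)$. Call $x$ *bad* if

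$$\mu(x,P(x))\le2\sum_{y\ne P(x)}\mu(x,y).$$

Each bad $x$ contributes at least $\frac14|\mathbb F|^{-k}$ to the total variation distance. So at most 8% of the points are bad.

A sum of efficiently computable nonnegative weights can be estimated within a factor $1.1$ in randomized polynomial time with an NP oracle (Stockmeyer, 1983). This applies to the unnormalized value of each $\mu(x,y)$, after using the oracle to find and factor out the largest term. Comparing the estimates identifies $P(x)$ whenever $x$ is not bad.

To evaluate $P$ at an arbitrary point, use this procedure on the other points of a random line through it, as in Gemmell and Sudan (1992). With probability at least $0.8$, at most 40% of them are bad. Since $P$ has degree at most $k$ on the line, Reed–Solomon decoding then recovers it. Amplifying the success probability and fixing the random bits gives $\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. □

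**Removing the hidden biases.** Given $(W,a,b)$, set the hidden biases to zero and add a visible unit $v_0$ with bias $\Lambda$ and weight row $b^T/\Lambda$. The spectral norm increases by at most $|b|/\Lambda$.

In the coordinate $v_0-\Lambda$, the new machine has hidden biases $b$, and its new visible unit has bias zero. So for large $\Lambda$, Lemma 2 applies to it with $\Theta$ replaced by $O(\Theta)$. By Lemma 1(a) and (F1), its transitions on the original units differ from those of the original machine by at most $|b|\,|v_0-\Lambda|/\Lambda$ in total variation.

Running both chains for $T=\exp(O(\Theta^2/\epsilon^2))$ steps shows that their stationary laws on the original units differ by at most $2\epsilon+O(T\Theta^2/\Lambda)$. A value of $\Lambda$ with polynomially many bits makes this at most $3\epsilon$.
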